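# AFFINE INVARIANCE OF SECANT-LIKE METHODS FOR NON-DIFFERENTIABLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether divided differences of non-differentiable operators can be chosen so that secant-like methods are unaffected both by linear recombinations of the equations and by affine changes of the unknowns. If the divided difference must depend continuously on the operator in the local Lipschitz norm, this is possible for all locally Lipschitz operators on $\mathbb R^d$ exactly when $d\le2$. When the changes of unknowns have linear parts in a real algebraic group, it is possible exactly when the stabilizers of all non-zero vectors are amenable. For $d\ge3$ we find, among sums of a $C^1$ operator and a piecewise affine operator, the largest invariant linear class on which such a choice exists. On that class the choice is unique and explicit.

*2020 Mathematics Subject Classification.* 65H10, 49J52, 43A07.

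*Key words and phrases.* secant-like method, non-differentiable operator, divided difference, affine invariance, amenable group.

## 1. Introduction

This paper deals with the iterative solution of

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^d\to\mathbb R^d$ is locally Lipschitz but need not be differentiable. The Jacobian is then replaced by a divided difference, that is, a matrix satisfying

$$[u,v;F](u-v)=F(u)-F(v). \tag{1.2}$$

Hernández and Rubio [10] introduced the secant-like methods

$$y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n), \tag{1.3}$$

which we consider for $\lambda\in[0,1)$. They found a ball of convergence for non-differentiable $F$ in [11]. Argyros and Ren [1] enlarged it, assuming a divided difference at every pair of distinct points and stating their conditions in affine invariant form.

That form expresses invariance under $F\mapsto AF$, with $A$ invertible. Newton's method is also invariant under affine changes of the unknowns [5]. Whether (1.3) has this second property depends on how the entries left free by (1.2) are chosen. The componentwise choice [15], used in the examples of [1], is

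$$[u,v;F]e_j=\frac{F(u_1,\dots,u_j,v_{j+1},\dots,v_d)-F(u_1,\dots,u_{j-1},v_j,\dots,v_d)}{u_j-v_j}, \tag{1.4}$$

and it depends on the coordinate axes. The choice

$$[u,v;F]=\int_0^1F'(v+t(u-v))\,dt \tag{1.5}$$

has both invariances. For a Lipschitz operator it is defined at almost every pair, but not when the segment runs inside a kink. The pair $(x^\star,\widehat x)$ on which the second example of [1] is based is of this kind, and (1.4) has zero denominators there too.

We therefore ask: *is there a divided difference for non-differentiable operators, defined at all pairs of distinct points, that has both invariances?* For divided differences that depend continuously on $F$ in the local Lipschitz norm, we obtain the following answers.

1. On all locally Lipschitz operators, one exists if and only if $d\le2$.
2. If only changes of unknowns with linear part in a real algebraic group $G$ are allowed, one exists if and only if the stabilizer in $G$ of every non-zero vector is amenable. It can be built from finitely many values of $F$ if and only if these stabilizers are finite.
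3. For $d\ge3$, among sums of a $C^1$ operator and a piecewise affine operator, the largest invariant linear class that admits one consists of the operators $F_0+\sum_i b_i|\ell_i|$, with $F_0\in C^1$, $b_i\in\mathbb R^d$ and $\ell_i$ affine. There it is unique.

For smooth operators, (1.4) and (1.5) are compared in [8], and Eidnes [6] characterizes (1.5) among discrete gradients by the symmetry of its Jacobian. Secant methods for non-smooth systems have been built from a given composite structure [16] or from piecewise linear models [9]. We know of no earlier treatment of the question above.

Several of our tools have classical sources. Linearizing Lipschitz maps by invariant means goes back to Lindenstrauss [13], and equivariant versions for groups of isometries are studied in [7]. The obstruction in Example 3.1 is the one that prevents the Steiner point of a convex body [18] from being affine equivariant. The last step of Theorem 2.6 is the criterion of Chua and Deng [3]. The main new step is Lemma 2.2, which uses unbounded changes of unknowns to determine the value of any invariant divided difference in certain directions.

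Section 2 contains the existence, non-existence and uniqueness results, and a ball of convergence for the resulting methods. Examples are given in Section 3.

## 2. Invariant divided differences for method (1.3)

For $d=1$, (1.2) leaves no choice and both invariances hold, so let $d\ge2$. Let $\mathcal L$ be the space of locally Lipschitz real functions on $\mathbb R^d$. Its topology is given by the seminorms $|f(0)|+\operatorname{Lip}(f;U)$, where $U$ runs over the balls centered at $0$.

A *class* is a linear subspace $\mathcal V\subseteq\mathcal L$ that contains the affine functions and is stable under composition with invertible affine maps. An operator belongs to $\mathcal V$ if its components do. A *rule* on $\mathcal V$ assigns to every such operator $F$ and every pair $u\ne v$ a matrix $[u,v;F]$ that satisfies (1.2) and equals $F'$ when $F$ is affine.

Let $G$ be a closed subgroup of $GL_d(\mathbb R)$. We speak of a *$G$-rule* if the following conditions hold:

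**(I1)** $[u,v;AF]=A[u,v;F]$ for all $A\in GL_d(\mathbb R)$;

**(I2)** $[u,v;F\circ\phi]=[\phi(u),\phi(v);F]B$ for all $\phi(x)=Bx+c$ with $B\in G$;

**(I3)** for each pair $u\neq v$, the map $F\mapsto[u,v;F]$ is continuous.

A $GL_d(\mathbb R)$-rule is called *affine invariant*. Under (I1) and (I2), $\phi$ maps the iterates (1.3) for $AF\circ\phi$ onto those for $F$, provided that it does so for the starting points.

A rule is *of mean value type* if $[u,v;F]$ always belongs to the set

$$K(u,v;F)=\Big\{\int_0^1J(t)\,dt:\ J\text{ measurable},\ J(t)\in\partial F(v+t(u-v))\Big\},$$

where $\partial F$ is Clarke's Jacobian [4]. This set is compact and convex, and its support function is the integral of the support functions of the sets $\partial F(v+t(u-v))$ [2, Section 8.6].

We use the following facts on a closed subgroup $H$ of $GL_d(\mathbb R)$; see [14], and [12] for the Lie theory.

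- $H$ is amenable if and only if it carries compactly supported probability measures $m_i$ with $\|Bm_i-m_i\|\to0$ in total variation for each $B\in H$ (Reiter's condition). Compact groups and solvable groups are amenable.
- If $H$ has finitely many components, as every real algebraic group does, then $H$ is amenable if and only if its Lie algebra contains no copy of $\mathfrak{sl}_2(\mathbb R)$.

We have not assumed that a rule is linear in $F$. This follows from the conditions.

**Lemma 2.1.** *Suppose that a rule on $\mathcal V$ satisfies* (I1) *and* (I3). *For each pair $u\ne v$ there is a linear map $f\mapsto[u,v;f]$ from $\mathcal V$ to row vectors such that the $i$-th row of $[u,v;F]$ is $[u,v;F_i]$. Moreover,*

$$\|[u,v;f]\|\le C\operatorname{Lip}(f;U) \tag{2.1}$$

*for a constant $C$ and a ball $U$ depending on the pair. Every $G$-rule on $\mathcal V$ extends to a $G$-rule on the closure $\overline{\mathcal V}$.*

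*Proof.* Invertible matrices are dense, so (I3) extends (I1) to all matrices $A$. Put $[u,v;f]=e_1^T[u,v;fe_1]$. For a row vector $c$, the choice $A=e_1c$ gives

$$[u,v;cF]=c\,[u,v;F].$$

Taking $c=e_i^T$ identifies the rows. Taking $F=(f,g,0,\dots,0)^T$ gives linearity.

A continuous linear map is bounded by a multiple of one of the defining seminorms. Ours vanishes on constants, so (2.1) holds. It therefore extends continuously to $\overline{\mathcal V}$, which is again a class, and all the identities pass to the limit. □

For $r\ge0$, let $V_r$ be the space of real homogeneous polynomials of degree $r$ in $X,Y$, with any norm. The group $SL_2(\mathbb R)$ acts on it by substitution. We call a function $g$ *homogeneous* if $g(sp)=sg(p)$ for all real $s$.

**Lemma 2.2.** *Let $r\ge1$. Let $\mathcal W$ be an $SL_2(\mathbb R)$-invariant linear space of homogeneous Lipschitz functions on $V_r$ that contains $V_r^*$. Let $P:\mathcal W\to V_r^*$ be a linear projection with*

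$$\|Pg\|\le C\operatorname{Lip}(g),\qquad P(g\circ B)=(Pg)\circ B\quad(B\in SL_2(\mathbb R)).$$

*Then $(Pg)(w)=g(w)$ for every $g\in\mathcal W$ and every $w=(\alpha X+\beta Y)^r$.*

*Proof.* By equivariance we may take $w=X^r$. After subtracting a linear form and scaling, we may assume that $g(w)=0$ and $\operatorname{Lip}(g)\le1$. We must show that $(Pg)(w)=0$. The implied constants below depend only on $r$, the norm and $C$.

Fix $m>r$ distinct numbers $\xi_i\in[0,1]$ and put $\ell_i(p)=p(1,\xi_i)$. At most $r$ of these forms vanish at a non-zero $p$. By compactness, there is $\eta\in(0,1]$ such that, for every unit vector $p$, at most $r$ indices satisfy $|\ell_i(p)|<\eta$.

For $0<\delta<1$, let $B_i\in SL_2(\mathbb R)$ be the substitution

$$X\mapsto\delta^{-1}X,\qquad Y-\xi_iX\mapsto\delta(Y-\xi_iX).$$

The map $T_i=\delta^rB_i$ on $V_r$ multiplies $X^{r-j}(Y-\xi_iX)^j$ by $\delta^{2j}$. Hence

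$$T_iw=w,\qquad T_ip=\ell_i(p)\,w+O(\delta^2)\|p\|. \tag{2.2}$$

The function $g_i=g\circ T_i=\delta^r g\circ B_i$ belongs to $\mathcal W$, and $(Pg_i)(w)=(Pg)(w)$.

For almost every unit vector $p$, the function $g$ is differentiable at all the points $T_ip$. At such $p$, (2.2) gives

$$g_i'(p)=a_i\ell_i+O(\delta^2),\qquad a_i=g'(T_ip)w=O(1).$$

Euler's identity, (2.2) and the vanishing of $g$ on $\mathbb Rw$ give

$$a_i\ell_i(p)+O(\delta^2)=g_i'(p)p=g(T_ip)=O(\delta^2).$$

Thus $\|g_i'(p)\|=O(\delta^2/\eta)$ for all but at most $r$ indices, and $\|g_i'(p)\|=O(1)$ for the others. These derivatives are constant along rays. So $\bar g=\frac1m\sum_ig_i$ has Lipschitz constant $O(1/m+\delta^2/\eta)$, and

$$(Pg)(w)=(P\bar g)(w)=O(1/m+\delta^2/\eta).$$

Let $\delta\to0$, and then $m\to\infty$. □

For $h\ne0$, write $G_h=\{B\in G:Bh=h\}$.

**Theorem 2.3.** *Let $G$ be a closed subgroup of $GL_d(\mathbb R)$.*

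(a) *There is a $G$-rule on $\mathcal L$ that uses only the values of $F$ at finitely many points, determined by $u$ and $v$, if and only if every $G_h$ is finite.*

(b) *There is a $G$-rule on $\mathcal L$ that is continuous under locally uniform convergence of $F$ if and only if every $G_h$ is compact.*

(c) *If every $G_h$ is amenable, there is a $G$-rule of mean value type on $\mathcal L$. If $G$ is real algebraic and some $G_h$ is not amenable, there is no $G$-rule on $\mathcal L$.*

*Proof.* **Parts (a) and (b).** Suppose that such a rule exists. By Lemma 2.1 and the Riesz theorem, $[h,0;f]=\int f\,d\mu$ for a measure $\mu$ with values in row vectors. Its support $S$ is compact, and is finite in case (a).

For $B\in G_h$, (I2) gives $B_*\mu=\mu B$, so $BS=S$. A linear form $\ell$ that vanishes on $S$ satisfies $\ell=[h,0;\ell]=0$, so $S$ spans $\mathbb R^d$. Hence the closed group $G_h$ is bounded, and therefore compact. If $S$ is finite, then $G_h$ permutes it faithfully and is finite.

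Conversely, choose one vector $h$ in each $G$-orbit in $\mathbb R^d\setminus\{0\}$. Take a basis $w_1=h,w_2,\dots,w_d$ with dual basis $w_j^*$. Using normalized Haar measure, put

$$\Lambda f=\int_{G_h}\sum_{j=1}^d\big(f(Bw_j)-f(0)\big)\,w_j^*B^{-1}\,dB.$$

Then $(\Lambda f)h=f(h)-f(0)$, and $\Lambda f=f'$ for affine $f$. Also $\Lambda(f\circ B)=(\Lambda f)B$ for $B\in G_h$. By the last property, the formula

$$[\phi(h),\phi(0);f]=\Lambda(f\circ\phi)B^{-1},\qquad\phi(x)=Bx+c,\quad B\in G,$$

does not depend on which $\phi$ represents a given pair. Applied to each component of $F$, it defines the required rule.

**Part (c), existence.** Choose one $h$ in each orbit, and let $m_i$ be Reiter measures on $G_h$. Choose $\delta_i>0$ with $\delta_i\|B\|\le1/i$ on the support of $m_i$. Let $\nu_i^h$ be the distribution of $\delta_iBz$, where $B$ has distribution $m_i$ and $z$ is independent of $B$ and uniform in the unit ball.

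For any other $h'$ in the orbit, fix $B\in G$ with $Bh=h'$ and put $\nu_i^{h'}=B_*\nu_i^h$. For every $h\ne0$, the measures $\nu_i^h$ are now absolutely continuous, and their supports shrink to $0$. Reiter's condition gives

$$\|B_*\nu_i^h-\nu_i^{Bh}\|\to0\qquad(B\in G,\ h\ne0). \tag{2.3}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. With $h=u-v$, define

$$[u,v;F]=\lim_{\mathcal U}\int\!\!\int_0^1F'(v+th+z)\,dt\,d\nu_i^h(z). \tag{2.4}$$

By the theorems of Rademacher and Fubini, the integrals exist. For large $i$ they are bounded by the Lipschitz constant of $F$ near the segment. So (2.4) is linear and continuous in $F$, satisfies (I1), and equals $F'$ for affine $F$.

For almost every $z$, the inner integral maps $h$ to $F(u+z)-F(v+z)$. This gives (1.2) in the limit. Condition (I2) follows from the chain rule and (2.3).

Finally, let $\Phi$ be a linear functional on matrices. Upper semicontinuity of $\partial F$ and Fatou's lemma give

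$$\Phi([u,v;F])\le\int_0^1\max\{\Phi(J):J\in\partial F(v+th)\}\,dt.$$

Hence $[u,v;F]\in K(u,v;F)$.

**Part (c), non-existence.** The group $G_h$ is real algebraic and not amenable, so its Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$. Under this subalgebra, $\mathbb R^d$ is a direct sum of modules $V_r$, not all trivial. The action integrates to a homomorphism $SL_2(\mathbb R)\to G_h$. Let $\pi:\mathbb R^d\to V_r$ be the equivariant projection onto a summand with $r\ge1$.

Suppose that a $G$-rule exists. Let $\mathcal W$ consist of all homogeneous Lipschitz functions on $V_r$, and put

$$Pg=[h,0;g\circ\pi]\big|_{V_r}. \tag{2.5}$$

By Lemma 2.1 and (I2), the hypotheses of Lemma 2.2 hold.

Let $w_0,\dots,w_{r+1}$ be $r$-th powers of pairwise non-proportional linear forms. Then $w_1,\dots,w_{r+1}$ is a basis of $V_r$. Choose $\ell\in V_r^*$ with $\ell(w_0)\ne0$, and put

$$g(p)=\frac{\ell(p)}{\|p\|}\operatorname{dist}\Big(p,\bigcup_{j\ge1}\mathbb Rw_j\Big),\qquad g(0)=0.$$

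This function belongs to $\mathcal W$. By Lemma 2.2, the linear form $Pg$ vanishes on the basis, whereas $(Pg)(w_0)=g(w_0)\ne0$. This is a contradiction. □

**Corollary 2.4.** *An affine invariant rule on $\mathcal L$ exists for $d=2$, and for no $d\ge3$.*

*Proof.* The stabilizer of a non-zero vector in $GL_d(\mathbb R)$ is solvable for $d=2$. For $d\ge3$, its Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$. □

**Remark 2.5.** (a) Condition (I3) cannot be dropped. The set

$$\{M\in K(u,v;F):M(u-v)=F(u)-F(v)\}$$

is compact and convex. It is non-empty by Theorem 2.3(c) for the trivial group. Its centroid, taken in its affine hull, commutes with the maps $M\mapsto AMB$ for invertible $A,B$. It therefore gives a rule satisfying (I1) and (I2) with $G=GL_d(\mathbb R)$ in every dimension. By Corollary 2.4, this rule is discontinuous in $F$ for $d\ge3$.

(b) For $\lambda=1$, method (1.3) needs a matrix at $u=v$. The proof of Theorem 2.3(c) applies with $h=0$ and $G_h=G$. So for generalized Newton methods, a choice satisfying (I1)–(I3) with $G=GL_d(\mathbb R)$ and reproducing the derivatives of affine operators is already impossible for $d=2$.

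(c) Formula (2.4) proves existence and is not an algorithm. We do not know whether the second half of Theorem 2.3(c) holds for every closed subgroup.

We next determine which kinks cause the obstruction. Let $\mathcal P$ be the class of sums $f_0+f_1$, where $f_0\in C^1$ and $f_1$ is continuous and affine on each cell of a finite arrangement of hyperplanes. Let $\mathcal A\subseteq\mathcal P$ be the class whose operators have the form

$$F=F_0+\sum_{i=1}^mb_i|\ell_i|,\qquad F_0\in C^1,\quad b_i\in\mathbb R^d,\quad \ell_i\text{ affine and non-constant}.$$

For such $F$, with $\operatorname{sgn}0=0$, put

$$F^s(x)=F_0'(x)+\sum_i\operatorname{sgn}(\ell_i(x))\,b_i\ell_i',\qquad [u,v;F]=\int_0^1F^s(v+t(u-v))\,dt. \tag{2.6}$$

**Theorem 2.6.** *Formula* (2.6) *defines an affine invariant rule of mean value type on $\mathcal A$. If $d\ge3$, a class $\mathcal V\subseteq\mathcal P$ carries an affine invariant rule if and only if $\mathcal V\subseteq\mathcal A$.*

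*Proof.* For all $x$ and $w$,

$$F^s(x)w=\lim_{s\to0}\frac{F(x+sw)-F(x-sw)}{2s}.$$

So $F^s$ does not depend on the representation of $F$, and it is bounded by the local Lipschitz constant. Conditions (1.2) and (I1)–(I3) follow. If $\ell_i'w\ne0$ for all $i$, then $F^s(x)$ is the average of the two limits of $F'(x\pm sw)$ as $s\downarrow0$. Thus $F^s(x)\in\partial F(x)$. This proves the first assertion, and the sufficiency in the second.

Now let $d\ge3$ and suppose that $\mathcal V$ carries an affine invariant rule. Extend it to $\overline{\mathcal V}$ by Lemma 2.1. Take $f=f_0+f_1\in\mathcal V$, and let $H_i=\{\ell_i=0\}$ be the distinct hyperplanes of the arrangement for $f_1$.

Call the components of $H_i\setminus\bigcup_{j\ne i}H_j$ the *facets* of $H_i$. Since $f_1$ is continuous, its derivative jumps by a multiple of $\ell_i'$ when a facet is crossed from $\ell_i<0$ to $\ell_i>0$. We claim that this jump is the same for all facets of $H_i$.

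A generic segment in $H_i$ passes from one facet to the next at a point $p$ where the hyperplanes through $p$ intersect in $p+E$, with $\dim E=d-2$. It suffices to compare the two facets at such a point. Write $\mathbb R^d=V\oplus E$, and let $\pi$ be the projection onto the plane $V$. As $s\downarrow0$,

$$\frac{f(p+s\,\cdot)-f(p)}{s}\longrightarrow\ell+g\circ\pi\quad\text{in }\mathcal L, \tag{2.7}$$

where $\ell$ is linear and $g$ is positively homogeneous and piecewise linear on $V$. Indeed, the rescalings of $f_0$ converge to $f_0'(p)$, and those of $f_1$ are eventually independent of $s$ on each ball. Hence $g\circ\pi\in\overline{\mathcal V}$. The same holds for the odd part $g_o(z)=\frac12(g(z)-g(-z))$.

Since $d\ge3$, we can choose $0\ne h\in E$. Identify $V$ with $V_1$, and let $SL_2(\mathbb R)$ act trivially on $E$. Let $\mathcal W$ consist of the homogeneous Lipschitz functions on $V$ whose composition with $\pi$ lies in $\overline{\mathcal V}$, and define $P$ by (2.5). Lemma 2.2 applies with $r=1$. Every vector of $V_1$ is a first power, so $g_o=Pg_o$ is linear.

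Thus $g$ is the sum of a linear function and an even function. The derivative of an even function is odd, and the map $z\mapsto-z$ exchanges the two sides of the line $\{\ell_i'=0\}$ in $V$. So the jumps of $g'$ across the two opposite rays of this line are equal. This proves the claim.

Write the common jump across $H_i$ as $2\beta_i\ell_i'$. The derivative of $f_1-\sum_i\beta_i|\ell_i|$ has no jumps, so this function is affine. Hence $f\in\mathcal A$. □

On $\mathcal A$, invariance leaves no freedom.

**Proposition 2.7.** *For every $d\ge2$,* (2.6) *is the only affine invariant rule on $\mathcal A$.*

*Proof.* By Lemma 2.1 and translation invariance, it suffices to show that $[h,0;f]$ is determined for $f\in C^1$ and for $f=|\ell+c|$, where $\ell$ is linear.

Suppose first that $f\in\mathcal A$ is a function of a linear form $\ell$ with $\ell(h)\ne0$. The map that fixes $h$ and equals $-I$ on $\ker\ell$ preserves $f$. By (I2), $[h,0;f]$ vanishes on $\ker\ell$, and (1.2) then determines it. The powers of these forms span all polynomials, which are dense in $C^1$. This settles $f\in C^1$, as well as $f=|\ell+c|$ with $\ell(h)\ne0$.

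Now let $f=|\ell+c|$ with $\ell(h)=0$. Let $B_\delta$ fix $h$ and equal $\delta I$ on a complement of $\mathbb Rh$. If $c=0$, then $f\circ B_{-1}=f$, which together with (1.2) gives $[h,0;f]=0$. If $c\ne0$ and $\delta>0$ is small, then $f\circ B_\delta$ agrees with $\operatorname{sgn}(c)(\delta\ell+c)$ on the ball in (2.1). So

$$[h,0;f]B_\delta=\operatorname{sgn}(c)\,\ell B_\delta,$$

and $[h,0;f]=\operatorname{sgn}(c)\ell$. □

The rules (2.4) and (2.6) are of mean value type, so they give a ball of convergence in any norm from bounds on $F'$ alone. The argument is the usual one from the differentiable case [17, 19].

**Proposition 2.8.** *Let $F(x^\star)=0$, and use a rule of mean value type in* (1.3). *Fix a norm, an invertible matrix $L$, and continuous non-decreasing functions $\omega_0,\omega$. Suppose that*

$$\|L^{-1}F'(u)-I\|\le\omega_0(\|u-x^\star\|),\qquad\|L^{-1}(F'(u)-F'(v))\|\le\omega(\|u-v\|)$$

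*at all points of differentiability $u,v$ in the open ball $B(x^\star,R)$, and that*

$$\omega_0(R)+\int_0^1\omega(tR)\,dt<1. \tag{2.8}$$

*Then, for every $\lambda\in[0,1)$ and all distinct $x_{-1},x_0\in B(x^\star,R)$, the method either reaches $x^\star$ in finitely many steps or is well defined and converges to $x^\star$ at least linearly.*

*Proof.* By continuity and convexity, both bounds extend to the elements of $\partial F$. Let $x_{n-1},x_n$ be distinct points of the ball, with $x_n\ne x^\star$, and put $M=[y_n,x_n;F]$. Then $\|L^{-1}M-I\|\le\omega_0(R)<1$, so $M$ is invertible, and

$$x_{n+1}-x^\star=M^{-1}\big(M-[x^\star,x_n;F]\big)(x_n-x^\star).$$

The points $x_n+t(y_n-x_n)$ and $x_n+t(x^\star-x_n)$ are at distance at most $tR$. Hence

$$\|x_{n+1}-x^\star\|\le\frac{\int_0^1\omega(tR)\,dt}{1-\omega_0(R)}\,\|x_n-x^\star\|.$$

The factor is less than $1$, so $x_{n+1}$ lies in the ball and differs from $x_n$. The result follows by induction. □

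## 3. Examples

**Example 3.1.** We exhibit the dependence on coordinates in the iterates themselves. Let $d\ge3$, and take any rule on $\mathcal P$ satisfying (I1) and (I3). Denote the second and third coordinates by $a$ and $b$. Checking $a\ge0$ and $a\le0$ separately gives

$$\max\{a,b,0\}+\max\{-a,b,0\}=\max\{a,-a,b\}+\max\{b,0\}.$$

Subtract from each maximum the average of its arguments. The resulting functions satisfy

$$f_1+f_2-f_3-f_4=b/6.$$

Write $\Lambda f=[e_1,0;f]$. By Lemma 2.1, one of the four functions, say $f$, has $|(\Lambda f)e_3|\ge1/24$.

This $f$ is preserved by a cyclic group of linear maps of the $(a,b)$-plane whose elements sum to zero. The group has order $3$ for $f_1,f_2,f_3$, and it is $\{\pm I\}$ for $f_4$. Extend these maps by the identity in the other coordinates. One of them, $B$, must satisfy

$$|(\Lambda f)(e_3-B^{-1}e_3)|\ge1/24.$$

For $\varepsilon>0$, consider

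$$F(x)=x-e_3+\varepsilon f(x)e_1,\qquad x_0=0,\qquad x_{-1}=e_1/(1-\lambda).$$

Here $y_0=e_1$ and $(\Lambda f)e_1=0$, so the first step of (1.3) gives

$$x_1=e_3-\varepsilon\big((\Lambda f)e_3\big)e_1.$$

In the unknowns $\tilde x=B^{-1}x$, the starting points are the same, and the first step gives

$$B\tilde x_1=e_3-\varepsilon\big((\Lambda f)B^{-1}e_3\big)e_1.$$

The first coordinates of the two results differ by at least $\varepsilon/24$. Whatever the rule, the dependence on coordinates is thus of the same order as the non-differentiable term.

**Example 3.2.** Table 1 lists what Theorem 2.3 gives for some common groups of changes of unknowns.

TABLE 1. Existence of $G$-rules on $\mathcal L$ for $d\ge2$

| $G$ | from finitely many values | continuous under locally uniform convergence | continuous in the local Lipschitz norm |
|---|---|---|---|
| orthogonal | only $d=2$ | yes | yes |
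| diagonal | no | no | yes |
| upper triangular | no | no | yes |
| $GL_d(\mathbb R)$, $SL_d(\mathbb R)$ | no | no | only $d=2$ |
| symplectic, $d$ even | no | no | only $d=2$ |

For the diagonal group, $G_h$ is trivial if all coordinates of $h$ are non-zero, and is non-compact otherwise. This explains the zero denominators in (1.4). At a pair with a common coordinate, no continuous rule based on finitely many values can keep the invariance of (1.4) under scaling of the equations and of the unknowns together with (I1).

**Example 3.3.** Both operators treated in [1] belong to $\mathcal A$. The second is

$$F(x)=Mx+q^2\big(e^{|x_i|}-1\big)_{i=1}^3,$$

where $M$ is the second difference matrix and $q=1/4$. It lies in $\mathcal A$ because $e^{|t|}-1-|t|$ is $C^1$. At the pair $x^\star=0$, $\widehat x=(0,0,-0.01)$, neither (1.4) nor (1.5) is defined. By Proposition 2.7, the only value that an affine invariant rule on $\mathcal A$ can take there is

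$$[x^\star,\widehat x;F]=M+q^2\operatorname{diag}\big(0,\,0,\,-100(e^{0.01}-1)\big).$$

The first operator is

$$F(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}{2}x_2^2+x_2,\ x_3+\tfrac1{10}|x_3|\Big)^T.$$

For it, (2.6) agrees with (1.4) wherever (1.4) is defined. In the maximum norm, with $L=I$ and $R\le1$, we may take

$$\omega_0(s)=\max\{(e-1)s,\,0.1\},\qquad\omega(s)=\max\{es,\,0.2\}.$$

At $R=0.31$, the left side of (2.8) is

$$(e-1)R+\frac{eR}{2}+\frac{0.02}{eR}<0.98.$$

So Proposition 2.8 gives the radius $0.31$ for every $\lambda\in[0,1)$. The radii in [1, Table 1] lie between $0.108$ and $0.203$.
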